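# Asymptotically Gaussian Reduced Models: Changing the Error Law of a Regression by Deleting Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can rows be deleted from a linear regression, on the basis of the data, so that the rest looks in total variation like a purely random subsample with errors from a prescribed density $g$? We consider i.i.d. errors whose density $f$ has finite Fisher information $I(f)$. No moments are assumed. For known $f$, fixed dimension and vanishing leverages, the critical fraction of rows that can be kept is

$$\min\{\operatorname{ess\,inf} f/g,\ I(f)/I(g)\}.$$

In particular, 64.7% of a Cauchy regression can be kept as an asymptotically Gaussian linear model in which least squares attains the information bound of the whole sample. Every subcritical fraction can be kept without knowing $f$, if $f$ is symmetric and its tails are long enough relative to those of $g$. For known, smooth, symmetric densities, an explicit sequential rule has error $O((\sum h_i^2)^{1/2})$ at subcritical fractions in any dimension, where the $h_i$ are the leverages.

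*Key words and phrases:* linear regression, reduced models, outlier rejection, rejection sampling, Fisher information, long tails.

## 1. INTRODUCTION

Let the observations follow the linear model

$$Y=\mathbf X\beta+\varepsilon, \tag{1}$$

with a nonrandom $n\times d$ design of rank $d$ and i.i.d. errors of density $f$. We parametrize so that $\mathbf X^T\mathbf X=\mathbf I$. The rows of $\mathbf X$ are $x_i$, and $h_i=|x_i|^2$ are the leverages. If $f$ is absolutely continuous, put $\psi_f=-f'/f$ (zero where $f=0$) and $I(f)=\int\psi_f^2f$. Otherwise put $I(f)=\infty$.

Keeping only the rows in a set $S$ gives the *reduced model*

$$Y_S=\mathbf X_S\beta+\varepsilon_S. \tag{2}$$

LePage and Podgórski (1996) take for $S$ the indices of the errors whose ranks belong to a given set. The retained errors are then exchangeable given $S$, which justifies resampling permutations in (2). The ranks of the errors are not observed, however, and they call the justification of using residual ranks instead the *Rank Problem*. They give a sufficient condition for identifying extreme ranks. In one of their simulations a reduced Cauchy regression is about as accurate as a Gaussian one.

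Inference in (2) does not actually require any rank to be identified. It requires only that $S$ and $\varepsilon_S$ have the right joint law. This suggests the following question.

**QUESTION.** *Which error laws can be produced in a reduced model by an observable choice of $S$, and how many rows can be kept? In particular, can the reduced model be made Gaussian?*

To make this precise, a *rule* is a possibly randomized choice of $S$ based on $Y$. For a vector $z$, let $z^S$ be obtained by replacing the coordinates outside $S$ with a symbol $*$. Given a density $g$ and $\theta\in(0,1)$, the ideal law of $\varepsilon^S$ is

$$Q=\big(\theta g+(1-\theta)\delta_*\big)^{\otimes n}.$$

Under $Q$ the rows are kept independently with probability $\theta$, and given $S$ the retained errors are i.i.d. with density $g$. The *error* of a rule is

$$\Delta_n=\sup_\beta\|\mathcal L_\beta(\varepsilon^S)-Q\|,$$

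where $\|\cdot\|$ is the largest difference over events. Let $\Delta_n^*$ be the infimum of $\Delta_n$ over all rules. Every probability statement about the ideal reduced model holds for the actual one up to $\Delta_n$. This covers permutation methods and, for Gaussian $g$, all of normal theory, applied as if the deleted rows had never been recorded.

If $\beta$ were known, rejection sampling (von Neumann, 1951) would give the answer: when $\theta g\le f$, keep row $i$ with probability $\theta g(\varepsilon_i)/f(\varepsilon_i)$. Substituting residuals for errors can fail even when $\beta$ is estimated efficiently.

*Illustration.* Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and take a location model with $f=\phi_1$ and $g=\phi_{1/2}$. Rejection sampling keeps half of the observations. Their mean has variance about $1/(2n)$, half that of the mean of the whole sample. No observable rule can achieve this for all values of the location. Theorem 1 shows that the critical fraction is one quarter.

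There are thus two obstructions: deletion can create neither probability mass nor information. We prove that, in fixed dimension with vanishing leverages and a known $f$ of finite information, there are no others.

Earlier work mostly fixes a rejection rule and studies the distortion it causes. Huber (1981, Chapter 1) argues that cleaned data are not normal, so that normal theory does not apply to them. Ruppert and Carroll (1980) and Welsh and Ronchetti (2002) describe how residual trimming affects least squares. Chen and Bien (2020) correct the inference by conditioning on the selection event in a Gaussian mean-shift model, and Berenguer-Rico and Nielsen (2023) correct tests of normality. Tajdini et al. (2026) prune extreme observations in order to obtain estimation rates without a variance. Here the rule is designed so that no subsequent procedure needs correction. We have not found this question treated before.

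That a regular experiment can be turned into a nearly Gaussian one by *some* randomization is Le Cam's theory (Le Cam and Yang, 2000; Torgersen, 1991). Lou, Bresler and Pananjady (2024) give explicit nonasymptotic reductions between location models. Such randomizations output new numbers, whereas a rule may only keep or discard the observed ones. Our information bound and Lemmas 1 and 2 are classical in substance. The new part is the achievability by deletion. Our first construction borrows binning and uniform reconstruction from asymptotic equivalence (Carter, 2002). The second resembles stochastic gradient Langevin dynamics (Welling and Teh, 2011).

Section 2 states the results for fixed dimension, and Section 3 describes the sequential rule. Proofs are in Section 4 and examples in Section 5. Throughout, the errors are independent, which is stronger than the exchangeability assumed by LePage and Podgórski.

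## 2. MAIN RESULTS

In this section we consider a sequence of designs for which

$$d\text{ is fixed},\qquad \max_i h_i\to0. \tag{3}$$

Define

$$\kappa=\operatorname*{ess\,inf}_{g>0}\frac fg,\qquad \rho=\frac{\theta I(g)}{I(f)},\qquad \theta^*=\theta^*(f,g)=\min\Big\{\kappa,\frac{I(f)}{I(g)}\Big\}.$$

Rules may depend on $f$ unless the contrary is stated.

**THEOREM 1.** *Assume (3) and $I(f)<\infty$, and let $g$ be any density. If $\theta>\kappa$, then $\Delta_n^*\to1$. If $\theta<\kappa$, then*

$$\Delta_n^*\to\delta:=\big\|\mathcal N(0,\mathbf I_d)-\mathcal N(0,\max(1,\rho)\mathbf I_d)\big\|, \tag{4}$$

*with $\delta=1$ when $\rho=\infty$. In particular, $\Delta_n^*\to0$ for $\theta<\theta^*$, and $\liminf\Delta_n^*>0$ for $\theta>\theta^*$.*

The lower bound $\liminf\Delta_n^*\ge\delta$ holds for every $\theta$. We do not determine the limit at $\theta=\kappa$.

**COROLLARY 1.** *Assume (3) and $I(f)<\infty$.*

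(a) *For every $\theta<1$ there is a compactly supported $g$ for which $\Delta_n^*\to0$.*

(b) *Suppose $f(y)\ge ce^{-Cy^2}$ for some $c,C>0$. For every sufficiently small $\sigma$ there are rules with $\Delta_n\to0$ for $g=\phi_\sigma$ and $\theta=\sigma^2I(f)$. For these rules the least squares estimator in (2) is efficient for the full model (1):*

$$\hat\beta_S-\beta\Rightarrow\mathcal N(0,I(f)^{-1}\mathbf I).$$

*Rank Problem.* By part (a), deleting an arbitrarily small fraction of the rows gives what the reduced model was introduced for. Up to a vanishing error in total variation, the retained errors are bounded and are exchangeable given $S$. By contrast, trimming fixed proportions by rank cannot be imitated even in distribution.

**PROPOSITION 1.** *Assume (3), $d\ge2$, $f>0$ and $I(f)<\infty$. Fix $0<p<q<1$, and let $S^\circ$ be the set of indices of the errors with ranks in $(pn,qn]$. Then for every sequence of rules*

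$$\sup_\beta\|\mathcal L_\beta(\varepsilon^S)-\mathcal L(\varepsilon^{S^\circ})\|\to1.$$

*Unknown Density.* Rejection sampling uses the values of $f$. For symmetric errors with long tails they are not needed.

**THEOREM 2.** *Assume (3) and $I(g)<\infty$. There are rules, depending only on $\mathbf X$, $\theta$ and $g$, such that $\Delta_n\to0$ for every symmetric $f$ satisfying*

$$I(f)<\infty,\qquad \theta<\theta^*(f,g),\qquad \int_{g>0} gf^{-3}<\infty.$$

For Gaussian $g$ the last condition holds whenever $f(y)\ge ce^{-C|y|}$. This includes the Student laws and the non-Gaussian symmetric stable laws. The convergence is asserted for each $f$, not uniformly in $f$.

## 3. A SEQUENTIAL RULE IN ARBITRARY DIMENSION

We now drop (3) and assume instead that

$$f,g\text{ are positive and symmetric, and }\psi_f,\psi_g\text{ have bounded derivatives of orders }1,2,3. \tag{5}$$

The Gaussian, Cauchy, Student and logistic densities all qualify. Put

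$$a=\theta^*g/f,\qquad \tau^2=I(f)-\theta^*I(g).$$

Given $K>0$ and a starting point $b_0\in\mathbb R^d$, process the rows in order:

$$\begin{aligned}
r_i&=Y_i-x_i\cdot b_{i-1},\\
m_i&=1\text{ with probability }a(r_i),\text{ and }m_i=0\text{ otherwise},\\
b_i&=b_{i-1}+K^2x_i\{\psi_f(r_i)-m_i\psi_g(r_i)+\tau\zeta_i\}.
\end{aligned} \tag{6}$$

Here the $\zeta_i$ are independent standard normal variables, and row $i$ is kept when $m_i=1$.

This is rejection sampling against a moving fit. The fit follows the gradient of the log likelihood of all rows *minus* the desired log likelihood of the retained rows. Both obstructions appear in (6): one says that $a\le1$, and the other that $\tau^2\ge0$.

**PROPOSITION 2.** *Assume (5), and let $b_0\sim\mathcal N(\beta,K^2\mathbf I)$ be independent of the errors. For arbitrary vectors $x_i\in\mathbb R^d$, the set $S$ produced by (6) satisfies*

$$\big\|\mathcal L(\varepsilon^S)-(\theta^*g+(1-\theta^*)\delta_*)^{\otimes n}\big\|\le CK^2\Big(\sum|x_i|^4\Big)^{1/2},$$

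*where $C$ depends only on $f$ and $g$.*

A starting point can be computed from a pilot sample, which is then discarded. Let $\theta<\theta^*$ and put

$$\eta=1-\theta/\theta^*,\qquad \chi=\arctan,\qquad v=\frac{E\chi(\varepsilon_1)^2}{(E\chi'(\varepsilon_1))^2},\qquad K^2=\frac{2(v+1)}\eta.$$

1. Put each index in a pilot set $S_0$ independently with probability $\eta$. Let $\Sigma=\sum_{S_0}x_ix_i^T$. If $\Sigma$ has an eigenvalue below $\eta/2$, keep nothing.
2. Solve $\sum_{S_0}x_i\chi(Y_i-x_i\cdot b)=0$. Obtain $b_0$ by adding independent $\mathcal N(0,K^2\mathbf I-v\Sigma^{-1})$ noise to the solution.
3. Run (6) over the rows outside $S_0$.

**THEOREM 3.** *Assume (5) and $\theta<\theta^*$. There is $C=C(f,g,\theta)$ such that, for all $n$, $d$ and $\mathbf X$, this rule satisfies*

$$\Delta_n\le C\Big(\sum h_i^2\Big)^{1/2}.$$

For leverages of order $d/n$ the bound is $O(d/\sqrt n)$, so the dimension may grow as $o(\sqrt n)$. We do not claim that this range is optimal.

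## 4. PROOFS

Constants $c,C$ may change from line to line, and $\zeta$ denotes independent standard normal noise of the appropriate dimension. Let $P_t$ be the law of $\mathbf Xt+\varepsilon$, and put

$$Q_t=\bigotimes_i\big(\theta g(\cdot-x_i\cdot t)+(1-\theta)\delta_*\big),\qquad J=\theta I(g).$$

Then $\|\mathcal L_t(\varepsilon^S)-Q\|=\|\mathcal L_t(Y^S)-Q_t\|$.

We use the following standard facts. A density with finite information satisfies

$$\big\|\sqrt{f(\cdot-u)}-\sqrt f\big\|_2^2\le \tfrac14I(f)u^2,\qquad \big\|\sqrt{f(\cdot-u)}-(1+\tfrac12u\psi_f)\sqrt f\big\|_2=o(u). \tag{7}$$

Product laws satisfy

$$\Big\|\bigotimes p_i-\bigotimes q_i\Big\|^2\le\sum\|\sqrt{p_i}-\sqrt{q_i}\|_2^2. \tag{8}$$

Under (3) and finite information, $(P_t)$ and $(Q_t)$ are locally asymptotically normal with informations $I(f)\mathbf I$ and $J\mathbf I$. For $(Q_t)$ this means that, with $W_n(z)=J^{-1}\sum_{z_i\ne*}x_i\psi_g(z_i)$ and $t$ fixed,

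$$\log\frac{dQ_t}{dQ_0}=Jt\cdot W_n-\tfrac12J|t|^2+o_P(1)\text{ under }Q_0,\qquad W_n\Rightarrow\mathcal N(t,J^{-1}\mathbf I)\text{ under }Q_t. \tag{9}$$

The first lemma is Le Cam's one-step construction.

**LEMMA 1.** *Assume (3) and $I(f)<\infty$. There are randomized statistics $T,\hat I$ such that the law of $(T-\beta,\hat I)$ is free of $\beta$, $T-\beta\Rightarrow\mathcal N(0,I(f)^{-1}\mathbf I)$, and $\hat I\to I(f)$ in probability. One choice serves all symmetric $f$.*

*Proof.* Choose $c$ so that $\chi_c(y)=\arctan(y-c)$ has mean zero under $f$. For symmetric $f$, $c=0$. Let $T_0$ solve $\sum x_i\chi_c(Y_i-x_i\cdot T_0)=0$. It minimizes a strictly convex coercive function. Uniformly on bounded sets of $u$,

$$\sum x_i\chi_c(\varepsilon_i-x_i\cdot u)=\sum x_i\chi_c(\varepsilon_i)-uE\chi_c'(\varepsilon_1)+o_P(1),$$

so $T_0-\beta$ is tight by convexity.

Put $b=T_0+\zeta$ and $r=Y-\mathbf Xb=\varepsilon+\mathbf Xt$, where $t=\beta-b$. This $t$ is tight and has a bounded conditional density given $\varepsilon$. By dominated convergence, any convergence in probability that holds for each fixed $t$ also holds for this random $t$.

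Let $S_1$ consist of the first $\lfloor(\max h_i)^{-1/2}\rfloor$ indices. Then $|S_1|\to\infty$, $|S_1|\le\sqrt n$ and $\sum_{S_1}h_i\to0$. There is an estimator $\hat\psi$, based on an i.i.d. sample of growing size, such that $\int(\hat\psi-\psi_f)^2f\to0$ in probability for every $f$ with finite information (Bickel, 1982, Section 6; van der Vaart, 1998, Section 25.8.1). In the symmetric case, compute it from $(r_i)_{i\in S_1}$ and take its odd part. For known $f$, take $\hat\psi=\psi_f$.

Let $\hat I$ be the average of $\hat\psi(r_i)^2$ over $i\notin S_1$, replaced by 1 if it vanishes, and put

$$T=b+\hat I^{-1}\sum_{i\notin S_1}x_i\hat\psi(r_i).$$

For $t=0$, conditioning on $(r_i)_{i\in S_1}$ gives $\hat I\to I(f)$ and $\sum_{i\notin S_1}x_i\hat\psi(r_i)-\sum_i x_i\psi_f(r_i)\to0$ in probability. Contiguity extends this to each fixed $t$. Comparing the expansions of $\log dP_{t+u}/dP_t$ around $0$ and around $t$ gives

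$$\sum x_i\psi_f(r_i)=\sum x_i\psi_f(\varepsilon_i)+I(f)t+o_P(1).$$

Hence $T-\beta=I(f)^{-1}\sum x_i\psi_f(\varepsilon_i)+o_P(1)$. ∎

Next we produce *artificial* data with the desired law.

**LEMMA 2.** *Assume (3) and $I(f),I(g)<\infty$. There are Markov kernels $\mathsf L_n$ with*

$$\|P_t\mathsf L_n-Q_t\|\le\delta+o(1)+\omega_n(t).$$

*Here $o(1)$ does not depend on $t$. The functions $\omega_n\le1$ do not depend on $f$ and tend to zero pointwise. One sequence $\mathsf L_n$ serves all symmetric $f$ with $J<I(f)<\infty$.*

*Proof.* Couple $Z\sim Q_0$ with $W\sim\mathcal N(0,J^{-1}\mathbf I)$ so that $W_n(Z)-W\to0$ in probability. Let $\mathsf M_n$ be the conditional law of $Z$ given $W$. Put $\lambda=\exp(Jt\cdot W-J|t|^2/2)$, and let $\lambda_n$ be the density of the absolutely continuous part of $Q_t$ with respect to $Q_0$, evaluated at $Z$. For every event $F$,

$$\mathcal N(t,J^{-1}\mathbf I)\mathsf M_n(F)=E\lambda\mathbf 1_F(Z)\le Q_t(F)+E(\lambda-\lambda_n)^+.$$

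By (9) and uniform integrability, $\omega_n(t):=E(\lambda-\lambda_n)^+\to0$.

Let $\mathsf L_n$ apply $\mathsf M_n$ to $T+s_n\zeta$. Convolution with a nondegenerate Gaussian law turns weak convergence into convergence in total variation. So, if $s_n^2$ decreases to $(J^{-1}-I(f)^{-1})^+$ slowly enough, the law of $T-t+s_n\zeta$ under $P_t$ converges in total variation to $\mathcal N(0,\max(J^{-1},I(f)^{-1})\mathbf I)$. This law is at distance $\delta$ from $\mathcal N(0,J^{-1}\mathbf I)$.

For the last assertion use $s_n^2=(J^{-1}-\hat I^{-1})^+$, which has a positive limit in probability. ∎

To replace artificial observations by real ones, we first group similar rows.

**LEMMA 3.** *Under (3), the indices can be partitioned into groups $A$, and vectors $\bar x_i$ constant on each group can be chosen, so that $\max|\bar x_i|\to0$ and*

$$e_n:=\sum_i|x_i-\bar x_i|^2\to0,\qquad \sum_A|A|^{-s}\to0\quad\text{for every }s>0.$$

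*Proof.* Let $k$ be the largest integer with $\max|x_i|\le2^{-k}$. Then $k\to\infty$ and $n\ge4^k$. Put any $2^k$ indices in a group $A_0$.

For $j\ge k$, cut the shell $2^{-j-1}<|x|\le2^{-j}$ into at most $Ck^d$ pieces of diameter at most $2^{-j}/k$. If a piece contains at least $2^j$ of the remaining rows, these form a group, and $\bar x_i$ is one of them. All other indices join $A_0$, on which $\bar x_i=0$. Then

$$e_n\le \frac d{k^2}+2^{-k}+Ck^d\sum_{j\ge k}2^{-j},\qquad \sum_A|A|^{-s}\le2^{-ks}+Ck^d\sum_{j\ge k}2^{-js}.\qquad∎$$

Let $\mathcal E$ be a standard Borel space with a $\sigma$-finite measure $\mu$. For each group $A$, fix a countable partition of $\mathcal E$ into *cells* $B$ of finite measure. For $z\in(\mathcal E\cup\{*\})^n$, let $N(z)$ be the array of counts $N_{A,B}=\#\{i\in A:z_i\in B\}$. Arrays are compared entrywise.

Call a law *flat* if its coordinates are independent, are identically distributed within groups, and have on $\mathcal E$ densities with respect to $\mu$ that are constant on cells. All flat laws have the same conditional distribution $\Pi(N,\cdot)$ given the counts. Under it, the cell labels and stars are arranged uniformly within each group, and the positions are then drawn independently from the laws $\mu(\cdot\mid B)$.

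**LEMMA 4.** *Let $\mathsf L$ be a Markov kernel from $\mathcal E^n$ to $(\mathcal E\cup\{*\})^n$. There is a kernel $\mathsf D$ that only replaces coordinates by $*$ and has the following property. For all laws $P,\bar P$ on $\mathcal E^n$ and $Q',\bar Q$ on $(\mathcal E\cup\{*\})^n$, with $\bar P,\bar Q$ flat, and for every array $k$,*

$$\|P\mathsf D-Q'\|\le\|P\mathsf L-Q'\|+2\|P-\bar P\|+2\|Q'-\bar Q\|+\bar P(N\not\ge k)+\bar Q(N\not\le k).$$

*Proof.* Given $r$, draw $r'\sim\Pi(N(r),\cdot)$ and then $Z\sim\mathsf L(r',\cdot)$. (Define $\Pi$ arbitrarily when a null cell is occupied.) If $N(Z)\le N(r)$, keep for each $(A,B)$ a uniformly chosen set of $N_{A,B}(Z)$ indices $i\in A$ with $r_i\in B$. Otherwise keep nothing. This defines $\mathsf D$.

If $r\sim\bar P$, then $Z\sim\bar P\mathsf L$, and $r$ and $Z$ are conditionally independent given $N(r)$. Hence, given $N(r)$ and $N(Z)$ with $N(Z)\le N(r)$, the output has law $\Pi(N(Z),\cdot)$.

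For an event $F$, put $u(z)=\mathbf 1\{N(z)\le k\}\,\Pi(N(z),F)$. Then

$$\bar P\mathsf D(F)\ge\int u\,d(\bar P\mathsf L)-\bar P(N\not\ge k),\qquad \int u\,d\bar Q\ge\bar Q(F)-\bar Q(N\not\le k).$$

Since $0\le u\le1$, we get

$$\|\bar P\mathsf D-\bar Q\|\le\|\bar P\mathsf L-\bar Q\|+\bar P(N\not\ge k)+\bar Q(N\not\le k).$$

The triangle inequality completes the proof. ∎

A deletion kernel $\mathsf D_n$ on $\mathbb R^n$ and a number $K>0$ define a rule: apply $\mathsf D_n$ to the residuals $Y-\mathbf X(T+K\zeta)$. These equal $\varepsilon+\mathbf Xt$, where, given $\varepsilon$ and $T$, the law of $t$ is within $|T-\beta|/K$ of $\mathcal N(0,K^2\mathbf I)$. Therefore

$$\Delta_n\le E\min\Big(1,\frac{|T-\beta|}K\Big)+\int\|P_t\mathsf D_n-Q_t\|\,\mathcal N(0,K^2\mathbf I)(dt). \tag{10}$$

*Proof of Theorem 1. Upper bound.* We may assume $I(g)<\infty$. Choose $\theta<\theta'<\kappa$. Give each residual $r_i$ the mark 1 with probability $\theta'g(r_i)/f(r_i)$, where $0/0=0$, and the mark 0 otherwise. Take $\mathcal E=\mathbb R\times\{0,1\}$, and let $\mu$ be the marked version of $f$. On $\mathbb R\times\{1\}$ it has density $\theta'g$. We regard all retained values under $Q_t$, and all values output by $\mathsf L_n$, as carrying the mark 1.

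Fix $\eta>0$. Choose a finite partition of $\mathbb R$ into intervals such that the conditional expectations $\bar\psi_f$ (under $f$) and $\bar\psi_g$ (under $g$) are within $\eta$ of $\psi_f$ and $\psi_g$ in $L^2(f)$ and $L^2(g)$, respectively. The cells are these intervals with either mark.

Fix $t$. Let $\bar P_t$ be the marked version of $\bigotimes(1+(\bar x_i\cdot t)\bar\psi_f)f$, and let

$$\bar Q_t=\bigotimes_i\big(\theta(1+(\bar x_i\cdot t)\bar\psi_g)g+(1-\theta)\delta_*\big).$$

For large $n$ these are flat probability laws. By (7), (8), $e_n\to0$ and $\sum(x_i\cdot t)^2=|t|^2$, both $\|P_t-\bar P_t\|$ and $\|Q_t-\bar Q_t\|$ are at most $\eta|t|/2+o(1)$.

For an interval $B$ put $k=\frac12(\theta+\theta')|A|\int_Bg$ on $B\times\{1\}$, and $k=0$ on $B\times\{0\}$. The count in $B\times\{1\}$ is binomial. Its success probability is $(\theta'+o(1))\int_Bg$ under $\bar P_t$ and $(\theta+o(1))\int_Bg$ under $\bar Q_t$, uniformly in $A$. By Chebyshev's inequality, the last two terms in Lemma 4 are $O(\sum|A|^{-1})=o(1)$.

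Lemmas 2 and 4 now give $\limsup\|P_t\mathsf D_n-Q_t\|\le\delta+2\eta|t|$. Insert this in (10), and let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. We obtain $\limsup\Delta_n^*\le\delta$.

*Lower bounds.* If $\theta>\kappa$, the set $B=\{\theta g>f\}$ satisfies $\theta\int_Bg>\int_Bf$. Under $Q$, the number of retained errors in $B$ is $n(\theta\int_Bg+o_P(1))$. Under any rule it is at most $n(\int_Bf+o_P(1))$. Thus $\Delta_n^*\to1$.

Now let $\theta$ be arbitrary and $I(g)<\infty$, and take any sequence of rules. By (9), for fixed $t$ and $R$,

$$P_t(|W_n(Y^S)-t|\le R)\ge P(|\zeta|\le R\sqrt J)-\Delta_n-o(1).$$

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies to the estimators $W_n(Y^S)$ and the loss $\mathbf 1\{|\cdot|>R\}$. It states that for each $\eta>0$ there is a finite set of values $t$ over which

$$\limsup_n\min_t P_t(|W_n(Y^S)-t|\le R)\le P\big(|\zeta|\le R\sqrt{I(f)}\big)+\eta.$$

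Hence

$$\liminf\Delta_n\ge\sup_R\big[P(|\zeta|\le R\sqrt J)-P(|\zeta|\le R\sqrt{I(f)})\big]=\delta.$$

If $I(g)=\infty$, add independent $\mathcal N(0,s^2)$ noise to the retained responses and repeat the argument with $g*\phi_s$ in place of $g$. Its information is finite, and it tends to infinity as $s\to0$ because Fisher information is weakly lower semicontinuous (Huber, 1981, Section 4.4). Thus $\Delta_n\to1$. ∎

*Proof of Theorem 2.* Take $\mathcal E=\mathbb R$ with Lebesgue measure, and for the group $A$ use intervals of length $w=|A|^{-0.55}$ as cells. With the kernels $\mathsf L_n$ from the last assertion of Lemma 2, the kernels $\mathsf D_n$ do not depend on $f$.

Obtain $\bar P_t,\bar Q_t$ from $P_t,Q_t$ by replacing $x_i$ with $\bar x_i$ and averaging each density over the cells. On an interval $B$ of length $w$, the squared oscillation of $\sqrt f$ is at most $w\int_B((\sqrt f)')^2$. Averaging therefore costs at most $w^2I(f)/4$ in squared $L^2$ distance between square roots. By (7) and (8),

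$$\|P_t-\bar P_t\|^2+\|Q_t-\bar Q_t\|^2\le C\Big(|t|^2e_n+\sum_A|A|^{-0.1}\Big).$$

Fix a group $A$. Let $p$ and $q$ be the probabilities of a cell under one coordinate of $\bar P_t$ and $\bar Q_t$. Both densities are shifted by the same amount, so $q\le(\theta/\kappa)p$.

If $p\ge|A|^{-0.95}$, put $k=\frac12(1+\theta/\kappa)|A|p$. There are at most $|A|$ such cells. By Chernoff's bounds, they contribute at most $2|A|\exp(-c|A|^{0.05})$ to the last two terms of Lemma 4.

On every other cell put $k=0$. There the shifted $f$ has average below $|A|^{-0.4}$, so by the oscillation bound it is at most $C|A|^{-0.4}$ throughout the cell. The $\bar Q_t$-probability that any such cell is occupied is at most

$$|A|\int_{f\le C|A|^{-0.4}}g\le C^3|A|^{-0.2}\int gf^{-3}.$$

By Lemma 3, these bounds sum over $A$ to $o(1)$, uniformly in $t$. Since $\delta=0$,

$$\|P_t\mathsf D_n-Q_t\|\le\omega_n(t)+C|t|\sqrt{e_n}+o(1).$$

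Choose $K_n\to\infty$ so slowly that $K_n^2e_n\to0$ and $E\omega_n(K_n\zeta)\to0$. This choice does not involve $f$. Now (10) gives $\Delta_n\to0$. ∎

*Proof of Corollary 1.* (a) Let $0\le u\le1$ be smooth, compactly supported and equal to 1 near zero. Let $g_R$ be proportional to $u(y/R)^2f(y)$. As $R\to\infty$, the normalizing constant tends to 1 and $(\sqrt{g_R})'\to(\sqrt f)'$ in $L^2$. Hence $\theta^*(f,g_R)\to1$.

(b) If $2C\sigma^2\le1$, then $\kappa\ge c\sqrt{2\pi}\,\sigma$, which exceeds $\theta=\sigma^2I(f)$ for small $\sigma$. Since $\rho=1$, Theorem 1 gives $\Delta_n^*\to0$. Under $Q$ we have $\mathbf X_S^T\mathbf X_S\to\theta\mathbf I$ in probability, and $\hat\beta_S-\beta$ is conditionally $\mathcal N(0,\sigma^2(\mathbf X_S^T\mathbf X_S)^{-1})$ when this matrix is invertible. ∎

*Proof of Proposition 1.* Since $d\ge2$, the column space of $\mathbf X$ contains a unit vector $v$ whose entries add to zero. Note that $v_i^2\le h_i$. For real $t$, let $O_t$ be the law of $Y^{S^\circ}$ when $Y=tv+\varepsilon$.

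Let $y_p<y_q$ be the $p$- and $q$-quantiles of $f$. For $\eta<y_q-y_p$, take a smooth $0\le u\le1$, supported in $[y_q-\eta,y_q+\eta]$, that increases to $u(y_q)=1$. Then

$$\sum_{S^\circ}v_iu(Y_i)=\sum_{S^\circ}v_iu(\varepsilon_i)+t\sum_{S^\circ}v_i^2u'(\varepsilon_i)+o(1).$$

Condition on the order statistics of $\varepsilon$. For a contrast $v$, a fixed vector $z$ with sample variance $s_z^2$, and a uniform permutation $\pi$, one has $E(v\cdot\pi z)^2=|v|^2s_z^2$ (LePage and Podgórski, 1996, Lemma 1). So the first sum on the right has second moment at most $4\eta\sup f$.

The same identity, applied to the contrast $(v_i^2-1/n)$, shows that the second sum converges in probability to $\int_{y_p}^{y_q}u'f$. This limit tends to $f(y_q)>0$ as $\eta\to0$. Hence $\|O_t-O_{t'}\|\to1$ for fixed $t\ne t'$.

Take $k$ distinct values $t_j\in[0,1/k]$ and disjoint events $F_j$, depending on $n$, with $O_{t_j}(F_j)\to1$. For any rule, the law of $Y^S$ at $t=0$ gives some $F_j$ probability at most $1/k$. By (7) and (8), the probability of this $F_j$ at $t_j$ is at most $(1+\sqrt{I(f)}/2)/k$. Let $n\to\infty$ and then $k\to\infty$. ∎

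*Proof of Proposition 2.* Since $\psi_f'$ is bounded, $f(y+u)\ge f(y)\exp(-u\psi_f(y)-Cu^2)$. Integrating in $y$ shows that $\psi_f$ is sub-Gaussian under $f$. The same holds for $\psi_g$ under $g$. In particular, both informations are finite.

Put $w_i=(\beta-b_i)/K$, $s_i=K|x_i|$ and $\lambda^2=\sum s_i^4$. We may assume that $\lambda$, and hence every $s_i$, is below a small constant depending on $f,g$. Write $\phi=\phi_1$, $a_1=a$ and $a_0=1-a$, and let $\nu$ be the law with density $f(r)a_m(r)\phi(\zeta)$.

*One step.* We drop the index $i$. Let $\xi$ and $\xi'$ be the coordinates of $w_{i-1}$ and $w_i$ in the direction of $x_i$ (any direction if $x_i=0$). The other coordinates do not change. With $G=\psi_f(r)-m\psi_g(r)+\tau\zeta$, we have

$$r=\varepsilon+s\xi,\qquad \xi'=\xi-sG.$$

Introduce

$$y=r-ms\xi=r-ms\xi'-ms^2G,\qquad \zeta'=\zeta+s\tau\xi'.$$

Thus $y$ is the true error when the row is kept.

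Let $G_r,G_{rr}$ denote derivatives in $r$, which are bounded. Substituting $\xi'$ for $\xi$, then $y$ for $r$, then $\zeta'$ for $\zeta$, shows that $(\xi,r,\zeta)\mapsto(\xi',y,\zeta')$ is a bijection with Jacobian $1-ms^2G_r\in[\frac12,\frac32]$.

If $\xi$ were standard normal, $(\xi,r,m,\zeta)$ would have density $\phi(\xi)f(r-s\xi)a_m(r)\phi(\zeta)$. Then $(\xi',y,m,\zeta')$ would have density $e^\ell$ with respect to $\mathcal N(0,1)\otimes\nu$, where

$$\ell=\frac{\xi'^2-\xi^2}2+\frac{\zeta'^2-\zeta^2}2+\log\frac{f(r-s\xi)}{f(r)}-m\log\frac{g(r-s\xi)}{g(r)}-\log(1-ms^2G_r).$$

By induction with this change of variables, $(w_i,(y_j,m_j,\zeta_j')_{j\le i})$ has density

$$e^{\Lambda_i},\qquad \Lambda_i=\ell_1+\dots+\ell_i, \tag{11}$$

with respect to $\mathcal N(0,\mathbf I)\otimes\nu^{\otimes i}$. Since $fa_1=\theta^*g$, the vector $y^S$ has exactly the desired law under the reference measure. The distance to be bounded is therefore at most

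$$E(1-e^{-\Lambda_n})^+\le E\min(1,|\Lambda_n|).$$

*Expansion.* Let $V=1+|\xi|+|\zeta|+|\psi_f(r)|+m|\psi_g(r)|$. It is sub-Gaussian under $\mathcal N(0,1)\otimes\nu$. In the Taylor expansion of $\ell$, the terms of order $s$ cancel:

$$-s\xi G+s\tau\xi\zeta+s\xi(\psi_f-m\psi_g)=0.$$

What remains is $\ell=s^2A_2+s^3A_3+O(s^4V^4)$, with

$$A_2=\tfrac12G^2-\tau\zeta G+mG_r+\tfrac12\xi^2(\tau^2-G_r),\qquad A_3=\tfrac16\xi^3G_{rr}-\tau^2\xi G.$$

Put $\gamma=\theta^*\int\psi_f\psi_g\,g$. Integration by parts gives

$$\nu(G_r)=\tau^2,\qquad \nu(mG_r)=\gamma-\theta^*I(g).$$

Direct computation gives

$$\nu(\tau\zeta G)=\tau^2,\qquad \nu(G^2)=2I(f)-2\gamma.$$

Hence $\nu(A_2)=0$ for every $\xi$. The reflection $(r,\zeta)\mapsto(-r,-\zeta)$ preserves $\nu$ and $A_2$, and changes the signs of $A_3$ and $\psi_f$. So $\nu(A_3)=\nu(A_2\psi_f)=0$.

Given the past, $(r,m,\zeta)$ has density $R=f(r-s\xi)/f(r)$ with respect to $\nu$. From $\log R=s\xi\psi_f(r)+O(s^2\xi^2)$ we get

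$$R\le e^{CsV^2},\qquad |R-1-s\xi\psi_f(r)|\le Cs^2V^4e^{CsV^2}.$$

The terms of orders $s^2$ and $s^3$ in $\nu(R\ell)$ vanish by the identities above. Consequently, for small $s$,

$$|E(\ell\mid\text{past})|+E(\ell^2\mid\text{past})\le s^4\Gamma(\xi). \tag{12}$$

Here $\Gamma(\xi)=C\nu(e^{cV^2})$, with $c$ fixed so small that $\int\Gamma\phi<\infty$.

*Summation.* Let $j$ be the first $i$ with $\Lambda_i>1$, or $n$ if there is none. On $\{j\ge i\}$ we have $\Lambda_{i-1}\le1$, so (11) gives

$$E\,\mathbf 1\{j\ge i\}\,\Gamma(\xi_i)\le e\int\Gamma\phi.$$

By (12), the martingale part of $\Lambda_j$ has second moment at most $C\lambda^2$, and its predictable part has first absolute moment at most $C\lambda^2$. Thus

$$E\min(1,|\Lambda_n|)\le E|\Lambda_j|\le C\lambda.\qquad∎$$

It remains to justify the starting point. The linearization below is of the type introduced by Huber (1973). We use $\chi$ and $v$ as in Section 3.

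**LEMMA 5.** *Let $f$ be symmetric, $\mathbf X^T\mathbf X=\mathbf I$ and $H=\sum h_i^2$. If $T_0$ solves $\sum x_i\chi(Y_i-x_i\cdot T_0)=0$, then*

$$\|\mathcal L(T_0-\beta+\zeta)-\mathcal N(0,(v+1)\mathbf I)\|\le C\sqrt H,$$

*where $C$ depends only on $f$.*

*Proof.* We may assume $H\le1$. Put

$$\gamma=E\chi'(\varepsilon_1),\qquad z_i=\chi(\varepsilon_i)/\gamma,\qquad U=\sum x_iz_i,\qquad u_i=x_i\cdot U.$$

The $z_i$ are bounded and symmetric, and $\sum_j(x_i\cdot x_j)^2=h_i$. Hence $Eu_i^4\le Ch_i^2$.

Let $\Psi(t)=\sum x_i\chi(\varepsilon_i-x_i\cdot t)$. Taylor's formula gives

$$\Psi(U)=-\mathbf MU+\mathbf X^Te,\qquad |e_i|\le u_i^2,\qquad \mathbf M=\sum(\chi'(\varepsilon_i)-\gamma)x_ix_i^T.$$

The matrix $\mathbf M$ depends only on the $|\varepsilon_i|$. Averaging over the signs gives $E|\mathbf MU|^2\le CE\|\mathbf M\|_F^2\le CH$, where $\|\cdot\|_F$ is the Frobenius norm. Thus $E|\Psi(U)|^2\le CH$.

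Let $2c=E\chi'(|\varepsilon_1|+2)$. Markov's inequality shows that, outside an event of probability $CH$,

$$\max|u_i|\le1,\qquad |\Psi(U)|<c,\qquad \sum\chi'(|\varepsilon_i|+2)x_ix_i^T\succeq c\mathbf I.$$

For the last statement it is applied to the squared Frobenius distance from $2c\mathbf I$.

When these three statements hold, $-\Psi'\succeq c\mathbf I$ on the unit ball around $U$. By monotonicity, the root of $\Psi$ is then within $|\Psi(U)|/c$ of $U$. Hence

$$\|\mathcal L(T_0-\beta+\zeta)-\mathcal L(U+\zeta)\|\le E\min(1,|T_0-\beta-U|)\le C\sqrt H.$$

Finally, for any event $F$, the fourth derivative of $y\mapsto P(y+\zeta\in F)$ along $x_i$ is at most $Ch_i^2$ in absolute value, with $C$ free of the dimension. The first three moments of $z_i$ are those of $\mathcal N(0,v)$. Replacing the $z_i$ by such normal variables one at a time therefore changes $P(U+\zeta\in F)$ by at most $CH$. ∎

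*Proof of Theorem 3.* We may assume $H=\sum h_i^2\le1$. Since $E\|\Sigma-\eta\mathbf I\|_F^2\le H$, the first step fails with probability at most $4H/\eta^2$.

Condition on a set $S_0$ for which it succeeds. The normalized pilot rows $\Sigma^{-1/2}x_i$ have leverages at most $2h_i/\eta$. The covariance of the added noise is $\Sigma^{-1}$ plus the nonnegative matrix $K^2\mathbf I-(v+1)\Sigma^{-1}$. By Lemma 5, the law of $b_0$ is within $C\sqrt H$ of $\mathcal N(\beta,K^2\mathbf I)$. Also, $b_0$ is independent of the errors outside $S_0$.

By Proposition 2, the conditional law of $\varepsilon^S$ is within $C\sqrt H$ of the product law with factors $\delta_*$ on $S_0$ and $\theta^*g+(1-\theta^*)\delta_*$ elsewhere. Since $(1-\eta)\theta^*=\theta$, the average of these product laws over $S_0$ is $Q$. ∎

## 5. EXAMPLES

**EXAMPLE 1** (Cauchy errors). Here $I(f)=\frac12$. Take $g=\phi_\sigma$. For $\sigma^2\ge\frac12$, the ratio $f/g$ is smallest where $1+y^2=2\sigma^2$, so

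$$\theta^*=\min\Big\{\frac{e^{1-1/(2\sigma^2)}}{\sigma\sqrt{2\pi}},\ \frac{\sigma^2}2\Big\}.$$

For smaller $\sigma$ we have $\kappa=\sigma\sqrt{2/\pi}$ and $\theta^*=\sigma^2/2$. The maximum over $\sigma$ occurs where the two terms cross, at $\sigma_0^2\approx1.295$, and equals approximately $0.6477$.

Assume (3). For every $\sigma<\sigma_0$, Theorem 1 applies with $\theta=\sigma^2/2$ and $\delta=0$. So 64.7% of the rows can be kept as an asymptotically Gaussian linear model. In it, the usual $t$ and $F$ procedures have asymptotically correct levels. Least squares has asymptotic covariance $2(\mathbf X^T\mathbf X)^{-1}$, which is the information bound for the entire Cauchy sample.

At $\sigma=\sigma_0$ we have $\tau=0$, and the recursion (6) becomes

$$a(r)=ue^{1-u},\quad u=\frac{1+r^2}{2\sigma_0^2},\qquad b_i=b_{i-1}+K^2x_i\Big(\frac{2r_i}{1+r_i^2}-\frac{m_ir_i}{\sigma_0^2}\Big).$$

Since $a(0)\approx0.71$, the recursion deletes not only outliers but also about 29% of the observations with residuals near zero.

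**EXAMPLE 2** (gross errors). Assume (3), let $f=(1-\alpha)\phi_1+\alpha f_1$ have finite information, where $f_1$ is a density, and take $g=\phi_1$. Someone who knew which observations were contaminated could keep a clean fraction $1-\alpha$, and indeed $\kappa\ge1-\alpha$.

Huber (1964) showed that the least information in this class is

$$I_\alpha=(1-\alpha)(2\Phi(k)-1),\qquad\text{where}\quad \frac{2\phi_1(k)}k-2\Phi(-k)=\frac\alpha{1-\alpha}$$

and $\Phi$ is the standard normal distribution function. Since $I_\alpha<1-\alpha$,

$$\min_{f_1}\theta^*(f,\phi_1)=I_\alpha.$$

Huber's least favorable information is therefore exactly the worst-case fraction of the data that can be recovered as an asymptotically clean standard normal sample. For $\alpha=0.05$ it is about $0.796$, so 5% contamination can force the deletion of about 20.4% of the rows.

By Theorem 2, for each $\theta<I_\alpha$ a single sequence of rules works for all symmetric densities in this class that have finite information and are bounded below by some $ce^{-C|y|}$.
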